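# Kink or Gap? Where Attrition Begins under the Threat of Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the switching duopoly of Steg and Thijssen, two correlated geometric Brownian motions move through a continuation, an attrition and a preemption region. We ask where these regions first meet in their equilibrium, assuming that the level at which the leader's payoff has zero drift crosses the preemption line. The obvious candidate is the crossing point. We show that it can be the meeting point only if an explicit angle is at most 30°, which requires a correlation above $\sqrt3/2$. For such angles there is a threshold for the growth rate of the old market. Below the threshold the attrition boundary leaves the crossing point with one explicit slope, and at the threshold with a second. Above it, and for all larger angles, there is a gap in which preemption can occur without prior attrition although the leader's payoff has negative drift. For angles below 30° the gap opens across the threshold with an explicit power. For growth rates below the threshold it opens across 30° with an essential singularity whose constant is universal.

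**Keywords:** Stochastic timing games, preemption, war of attrition, two-dimensional optimal stopping, obstacle problem.

**JEL subject classification:** C61, C73, D43, L13

**MSC2020 subject classification:** 60G40, 91A55, 35R35

## 1 Introduction

Two cafés sell the same brand and compete each other's profits away. Either can pay to rebrand, after which both are local monopolists. The new brand has become so popular that a day's delay costs more in forgone profit than it saves in interest, but each café would still slightly prefer the other to move. Has the war of attrition started?

The classical models treat preemption (Fudenberg and Tirole, 1985) and attrition (Hendricks, Weiss and Wilson, 1988) separately. Steg and Thijssen (2015), henceforth ST, combine them in a game with two state variables. They construct a subgame perfect equilibrium whose attrition region is the stopping region of a constrained optimal stopping problem. The equilibrium theory of stochastic timing games is developed further by Riedel and Steg (2017), Steg (2015, 2018) and Décamps, Gensbittel and Mariotti (2022). To our knowledge, the point where attrition, preemption and continuation meet has not been located.

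There is a natural guess. The leader's payoff has negative drift once the new market's profit exceeds a level $\bar y$, and close to the preemption region little time is left for a recovery. So the attrition boundary should branch off the preemption line at height $\bar y$. ST prove that it cannot do so earlier. Their Figure 1 and their numerical approximation let it do so exactly there, with a kink.

We show that the guess depends on the angle $\phi$ between the preemption line and the level $\bar y$, measured in coordinates in which the shocks are uncorrelated and of equal size. We assume throughout that the two lines cross. If $\phi>30^\circ$, the guess is always wrong: the boundary follows the preemption line for a further distance $\ell>0$, which we call the *gap*. If $\phi\le30^\circ$, the guess is right exactly up to a threshold for the growth rate of the old market, and we compute the slope at the kink (Theorem 4.6). We also determine how fast the gap opens (Theorem 4.8). In ST's own example $\phi\approx153^\circ$, and the gap covers more than 60% of the distance from $\bar y$ to the monopoly threshold. Their equilibrium theorem is unaffected.

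The technical difficulty is that the running reward changes sign exactly where the free boundary may meet the fixed one. Regularity results for multidimensional stopping boundaries (Peskir, 2019; De Angelis and Stabile, 2019) do not locate such a point. For the obstacle problem with constant forcing and zero boundary data, contact is tangential (Shahgholian and Uraltseva, 2003). Kim, Jeon and Oh (2026) study contact with a boundary on which the diffusion degenerates. Closest to our setting are Yeressian (2016) and Liu (2026), who classify cubic blow-ups at interior zeros of a nonnegative forcing term.

Like them we use the energy of Weiss (1999). The comparison of a wedge's harmonic exponent with the scaling of the forcing term comes from the study of Hele-Shaw corners (King, Lacey and Vázquez, 1995). Beyond classifying blow-ups, we have to decide which one the stopping problem selects, and to measure what happens when none exists.

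Section 2 recalls the model and Section 3 explains the results informally. Section 4 contains the formal analysis. Section 5 revisits ST's example, Section 6 makes the comparison with the deterministic model, and Section 7 concludes. The longer proofs are in the appendix.

## 2 The Model: Continuation, Attrition and Preemption

Monopoly profits in the old and the new market follow

$$dX=\mu_XX\,dt+\sigma_XX\,dB^X,\qquad dY=\mu_YY\,dt+\sigma_YY\,dB^Y.$$

Here $\sigma_X,\sigma_Y>0$, the Brownian motions have correlation $\rho\in(-1,1)$, and the discount rate satisfies $r>\max(0,\mu_X,\mu_Y)$. Switching costs $I$. Running costs are $c_0$ in duopoly and $c_A$, $c_B$ in the two monopolies, with $c_0-c_A+rI\ge0$. Put

$$\bar y=c_B-c_0+rI,\qquad y_{\mathcal P}=(r-\mu_Y)\Bigl(\frac{c_B-c_A}{r}+I\Bigr).$$

We replace $X$ by $X(r-\mu_Y)/(r-\mu_X)$, which has the same dynamics, and write $p(x)=y_{\mathcal P}+x$. The leader's and the follower's payoffs are then

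$$L_t=-\frac{c_0}{r}+e^{-rt}\Bigl(\frac{Y_t}{r-\mu_Y}-\frac{\bar y}{r}\Bigr),\qquad F_t=L_t+e^{-rt}\,\frac{p(X_t)-Y_t}{r-\mu_Y}.$$

The preemption region is $\mathcal P=\{y>p(x)\}$, with hitting time $\tau_{\mathcal P}$. On $\mathcal O=\{x>0,\ 0<y<p(x)\}$, the value of the leader's constrained stopping problem exceeds $L_0$ by the *premium of waiting*

$$u(x,y)=\sup_{\tau\le\tau_{\mathcal P}}E_{x,y}\int_0^\tau e^{-rt}(\bar y-Y_t)\,dt. \tag{2.1}$$

Our standing assumption, which is the case drawn and simulated by ST, is

$$y_{\mathcal P}\ge0\qquad\text{and}\qquad\bar x:=\bar y-y_{\mathcal P}>0. \tag{2.2}$$

By ST's Proposition 4.6, $\{u>0\}=\{y<b(x)\}$ in $\mathcal O$, where $b$ is continuous and nondecreasing and

$$\min(\bar y,p)\le b\le\min(y^*,p).$$

Here $y^*\in(\bar y,\infty)$ is the monopoly threshold. In their equilibrium (ST, Section 4.4) the firms wait while $y<b(x)$ and preempt at $\tau_{\mathcal P}$. In the attrition region $\mathcal A=\{b(x)\le y<p(x)\}$, each switches at the rate $(r-\mu_Y)(y-\bar y)/(p(x)-y)$.

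We study the gap

$$\ell=\inf\{x: b(x)<p(x)\}-\bar x\in[0,\infty).$$

The three regions first meet at $(\bar x+\ell,\bar y+\ell)$.

## 3 An Informal Preview of the Results

Near $(\bar x,\bar y)$, an affine change of coordinates makes the state look like a planar Brownian motion. The set $\mathcal O$ becomes a half-plane. The part where waiting earns a positive flow becomes a wedge next to the preemption line, with opening $\phi\in(0,\pi)$ given by

$$\cot\phi=\frac{\rho-q}{\sqrt{1-\rho^2}},\qquad q=\frac{\sigma_Y\bar y}{\sigma_X\bar x}. \tag{3.1}$$

This angle does not depend on $\mu_X$.

Suppose a firm waits as long as the state stays in the $60^\circ$ sector next to the preemption line. Starting at distance $R_0$ from the vertex, the state reaches distance $R$ with probability of order $(R_0/R)^3$. It then spends time of order $R^2$ there, with a flow of order $R$. Every dyadic scale therefore contributes the same amount, proportional to

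$$\int_0^{\pi/3}\sin(\phi-\vartheta)\sin3\vartheta\,d\vartheta=\frac{3\sqrt3}{8}\sin\Bigl(\phi-\frac\pi6\Bigr).$$

If the profitable wedge fills more than half of the sector, these contributions accumulate and push the stopping region away from the vertex. This explains the critical angle. By (3.1),

$$\phi\le\frac\pi6\iff q<1\ \text{ and }\ \rho\ge\rho_c:=\frac{q+\sqrt{12-3q^2}}{4}. \tag{3.2}$$

In particular, a kink at $(\bar x,\bar y)$ will require $\sigma_X>\sigma_Y$ and $\rho>\sqrt3/2$.

For $\phi\le\pi/6$, two straight stopping boundaries are locally consistent with smooth fit. Their slopes are

$$k_\pm=\frac{q}{2\rho-q\mp\sqrt{(\rho-q)^2-3(1-\rho^2)}},\qquad 0<k_-\le k_+<1. \tag{3.3}$$

The flatter one is stable under changes of the parameters. The steeper one separates kinks from gaps. They merge at $30^\circ$. Just beyond that angle the boundary imitates a kink over very many scales before it reaches the preemption line, so the gap is extremely small.

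## 4 Formal Analysis of the Attrition Boundary

We describe $u$ near $(\bar x,\bar y)$ in Section 4.1 and find the possible kinks in Section 4.2. Section 4.3 decides which case occurs, and Section 4.4 measures the gap. A subscript $\mu$ indicates the value of $\mu_X$. The letters $c,C$ denote positive constants that may change from line to line. In Lemmas 4.1 and 4.2 they are locally uniform in $(\rho,\mu_X)$.

### 4.1 The Premium of Waiting

Let $\mathcal L$ be the generator of $(X,Y)$ minus $r$.

**Lemma 4.1.**

(i) *$0\le u\le\bar y/r$, and $u$ is nondecreasing in $x$ and in $\mu_X$.*

(ii) *$u$ is locally in $W^{2,4}$ up to the preemption line and vanishes there. Almost everywhere in $\mathcal O$, $\mathcal Lu=(y-\bar y)\mathbf 1_{u>0}\le y-\bar y$.*

(iii) *$u$ depends continuously on $(\rho,\mu_X)$, locally uniformly up to that line. For $\mu<\mu'$ we have $u_{\mu'}-u_\mu\le C(\mu'-\mu)$.*

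(iv) *$u\to0$ uniformly near $(\bar x,\bar y)$ as $\mu_X\to-\infty$.*

*Proof:* See appendix.

Define affine coordinates $z=z_1+iz_2=Re^{i\vartheta}$ by

$$z_2=\frac{p(x)-y}{\sigma_X\bar x\sqrt{1-2\rho q+q^2}},\qquad f(z):=z_2\cos\phi-z_1\sin\phi=\frac{y-\bar y}{\sigma_Y\bar y}. \tag{4.1}$$

Thus $f=R\sin(\vartheta-\phi)$, and increasing $x$ means moving in the direction $e^{i\phi}$. At the origin, $z_2$ and $f$ have unit variance rates and covariance rate $\cos\phi$. Hence $z_1$ and $z_2$ have the identity as covariance matrix there.

Put $v=u/(2\sigma_Y\bar y)$, $\mathcal M=2\mathcal L$ and $H_R=\{|z|<R,\ z_2>0\}$. Near the origin $\mathcal M$ has smooth coefficients, and

$$\mathcal Mv=f\mathbf 1_{v>0}\le f,\qquad|\mathcal Mw-\Delta w|\le C\bigl(R|D^2w|+|\nabla w|+|w|\bigr). \tag{4.2}$$

The weak maximum principle (Gilbarg and Trudinger, 2001, Theorem 9.1) gives two comparison rules. They hold on any open subset of a small half-disc, for $w\in W^{2,4}_{\rm loc}$ continuous up to the boundary.

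- **(C1)** If $w\ge0$, $\mathcal Mw\le f$ and $w\ge v$ on the boundary, then $w\ge v$. This uses only that $\mathcal Mv\ge f$ on $\{v>0\}$.
- **(C2)** If $\mathcal Mw\ge f$ and $w\le v$ on the boundary, then $w\le v$.

**Lemma 4.2.**

(i) *$\sup_{H_R}v\le CR^3$ whenever $R>0$ and $C\ell\le R\le1/C$.*

(ii) *Let $\vartheta\in(\phi,\pi)$ and $0<2\eta\le\min(\sin\vartheta,\sin(\vartheta-\phi))$. Suppose $R$ is small and $v\le\eta^3R^3/5$ on the disc of radius $\eta R$ about $z=Re^{i\vartheta}$. Then $v(z)=0$ and $\ell\le CR$.*

*Proof:* See appendix.

### 4.2 Possible Kinks

The solutions of $V''+9V=\sin(\vartheta-\phi)$ with $V(0)=0$ are

$$V_A(\vartheta)=\sin^3\vartheta\Bigl(A\cot^2\vartheta-\frac{\sin\phi}{2}\cot\vartheta+\frac{\cos\phi}{6}-\frac A3\Bigr),\qquad A\in\mathbb R. \tag{4.3}$$

Each $R^3V_A$ is a cubic polynomial with Laplacian $f$, and $\partial_AV_A=\frac13\sin3\vartheta$. For $\phi\le\pi/6$ define $\theta_\pm\in(0,\pi/2)$, $A_\pm$ and $P_\pm$ by

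$$\tan\theta_\pm=\cot\phi\pm\sqrt{\cot^2\phi-3},\qquad A_\pm=\tfrac14\sin\phi\tan\theta_\pm,\qquad P_\pm=V_{A_\pm}\mathbf 1_{[0,\theta_\pm]}. \tag{4.4}$$

Then $\tan\theta_-\tan\theta_+=3$ and $\cot(\theta_\pm-\phi)=\tan\theta_\mp$. So $\phi<\theta_-\le\pi/3\le\theta_+$, with equalities only if $\phi=\pi/6$.

Call $V\in W^{2,4}(0,\pi)$ a *profile* if $V\ge0$, $V(0)=V(\pi)=0$, the function $R^3V$ is nondecreasing in the direction $e^{i\phi}$, and

$$V''+9V=\sin(\vartheta-\phi)\mathbf 1_{V>0}\le\sin(\vartheta-\phi).$$

**Lemma 4.3.** *If $\phi>\pi/6$, there is no profile. If $\phi\le\pi/6$, every profile equals $P_-$ or $P_+$.*

*Proof.* A profile is strictly concave, hence positive, on $(0,\phi)$. Let $\theta\in[\phi,\pi]$ be its first positive zero, so that $V=V_A$ on $[0,\theta]$ for some $A$.

Suppose $\theta=\pi$. The derivative of $R^3V_A$ in the direction $e^{i\phi}$ is a harmonic quadratic form that is nonnegative on a half-plane, so it is zero. Since $R^3V_A$ vanishes on the axis, it vanishes identically, which is absurd.

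Thus $\theta<\pi$ and $V'(\theta)=0$. The quadratic in (4.3) has the double root $\cot\theta$ and is positive beyond it. This gives $A>0$ and $\tan\theta=4A/\sin\phi$, and the vanishing of the discriminant reads

$$\tan^2\theta-2\cot\phi\tan\theta+3=0.$$

A positive root exists only if $\cot\phi\ge\sqrt3$, and then $\theta=\theta_\pm>\phi$. From any point with angle in $(\theta,\pi)$, the direction $e^{i\phi}$ leads to the ray $\vartheta=\theta$. Hence $V=0$ on $(\theta,\pi)$. ∎

To zoom in on the origin, set

$$s=\log(1/R),\qquad\omega(s,\vartheta)=R^{-3}v(Re^{i\vartheta}).$$

**Proposition 4.4.** *We have $\ell=0$ if and only if $v=O(R^3)$ at the origin. In that case $\phi\le\pi/6$, and for one choice of sign the following hold.*

(i) *$\omega(s,\cdot)\to P_\pm$ in $C^1[0,\pi]$ as $s\to\infty$.*

(ii) *For each $\eta>0$ and all small $R$, $v>0$ on $\{0<\vartheta\le\theta_\pm-\eta\}$ and $v=0$ on $\{\vartheta\ge\theta_\pm+\eta\}$.*

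(iii) *The right derivative $b'_+(\bar x)$ exists and equals $k_\pm$.*

*Proof:* See appendix.

### 4.3 Kink or Gap

The selection between the two profiles rests on a lower bound for the effect of raising $\mu_X$.

**Lemma 4.5.** *Suppose $\ell=0$ at $\mu_X=\mu$. Let $\theta\in\{\theta_-,\theta_+\}$ be the angle of the limiting profile, and let $\gamma>\pi/\theta$. Then there are $c,R_2>0$ and a nonempty open interval $J\subset(0,\theta)$ such that*

$$v_{\mu'}-v_\mu\ge c(\mu'-\mu)R^\gamma\qquad\text{for }\vartheta\in J,\ R\le R_2,\ \mu<\mu'<r.$$

*Proof:* See appendix.

**Theorem 4.6.** *Assume (2.2). If $\phi>\pi/6$, then $\ell>0$. If $\phi\le\pi/6$, there is a threshold $\mu^*\in(-\infty,r]$, depending on the parameters other than $\mu_X$, such that for every $\mu_X<r$:*

(i) *if $\mu_X<\mu^*$, then $\ell=0$ and $b'_+(\bar x)=k_-$;*

(ii) *if $\mu_X=\mu^*$, then $\ell=0$ and $b'_+(\bar x)=k_+$;*

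(iii) *if $\mu_X>\mu^*$, then $\ell>0$.*

*Proof.* The first claim is part of Proposition 4.4. Let $\phi\le\pi/6$.

*A supersolution.* Put $A=(A_-+A_+)/2$ and

$$w=R^3V_A-KR^4(\sin^2\vartheta+\sin4\vartheta).$$

The function $V_A/\sin\vartheta$ is positive on $[0,\pi]$, except for a zero at $\pi/3$ when $\phi=\pi/6$. The bracket is $O(\sin\vartheta)$ and is negative near $\pi/3$. So $w\ge0$ near the origin for any $K>0$. Moreover,

$$\Delta w=f-KR^2(2+12\sin^2\vartheta).$$

Let $\mu_X$ range over a bounded set. By (4.2) we can fix $K$ such that $w\ge0$ and $\mathcal Mw\le f-R^2$ in $H_{R_1}$ for all small $R_1$.

Take a smooth radial $\chi\ge0$ that vanishes on $H_{R_1/2}$ and equals $1$ at $R=R_1$. For some $\eta=\eta(R_1)>0$ we still have $\mathcal M(w+\eta\chi)\le f$. By (C1) and Proposition 4.4,

$$v\le w+\eta\ \text{ on the arc }R=R_1\quad\Longrightarrow\quad\ell=0. \tag{4.5}$$

*The threshold.* For $\mu\le0$ we have $\mathcal M_0v_\mu=f-2\mu x\partial_xv_\mu\ge f$ on $\{v_\mu>0\}$. So (4.5), with $w$, $R_1$ and $\eta$ chosen for $\mathcal M_0$, applies to all these $v_\mu$. By Lemma 4.1(iv), $\ell=0$ for sufficiently negative $\mu$.

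Let $\mu^*=\sup\{\mu<r:\ell=0\}$. As $\ell$ is nondecreasing in $\mu$, it is zero below $\mu^*$ and positive above. If $\mu^*<r$, the bound of Lemma 4.2(i) passes to the limit $\mu\uparrow\mu^*$, so $\ell=0$ at $\mu^*$ too. This finishes the proof when $\phi=\pi/6$. Assume now that $\phi<\pi/6$.

*The slope below the threshold.* Suppose the profile at some $\mu<\mu^*$ is $P_+$. Since $\theta_+>\pi/3$, Lemma 4.5 applies with some $\gamma<3$. This contradicts $v_{\mu'}=O(R^3)$ for $\mu'\in(\mu,\mu^*)$.

*The slope at the threshold.* Suppose $\mu^*<r$ and the profile at $\mu^*$ is $P_-$. The difference $V_A-P_-$ equals $\frac13(A-A_-)\sin3\vartheta$ on $[0,\theta_-]$ and $V_A$ elsewhere. As $\theta_-<\pi/3$, it is at least $c\sin\vartheta$. By the $C^1$ convergence, $v_{\mu^*}\le w$ on the arc $R=R_1$ for some small $R_1$. Lemma 4.1(iii) and (4.5) then give $\ell=0$ slightly above $\mu^*$, a contradiction. ∎

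The next result is an explicit test for a point of the preemption line to border the continuation region.

**Proposition 4.7.** *Let $x_0>0$, $y_0=p(x_0)$ and $\kappa=x_0/y_0$. Put*

$$\sigma^2=\kappa^2\sigma_X^2-2\kappa\rho\sigma_X\sigma_Y+\sigma_Y^2,$$

$$m_0=\kappa\bigl(\mu_X-\tfrac12\sigma_X^2\bigr)-\bigl(\mu_Y-\tfrac12\sigma_Y^2\bigr),\qquad m_1=m_0+\kappa\rho\sigma_X\sigma_Y-\sigma_Y^2.$$

*Then $b(x_0)=p(x_0)$ if*

$$y_0\Bigl(\sqrt{m_0^2+2r\sigma^2}-m_0\Bigr)<\bar y\Bigl(\sqrt{m_1^2+2(r-\mu_Y)\sigma^2}-m_1\Bigr). \tag{4.6}$$

*Proof.* The process $S=\kappa\log(X/x_0)-\log(Y/y_0)$ is a Brownian motion with drift $m_0$ and variance rate $\sigma^2$. Under the measure with numeraire $Y$ its drift is $m_1$. By concavity $y_0(x/x_0)^\kappa\le p(x)$, so the first zero of $S$ is admissible in (2.1). Starting from $(x_0,y)$ with $y<y_0$, it yields

$$\frac{\bar y}{r}\bigl(1-e^{-\gamma_0S_0}\bigr)-\frac{y}{r-\mu_Y}\bigl(1-e^{-\gamma_1S_0}\bigr),$$

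where

$$\gamma_0=\frac{2r}{\sqrt{m_0^2+2r\sigma^2}-m_0},\qquad\gamma_1=\frac{2(r-\mu_Y)}{\sqrt{m_1^2+2(r-\mu_Y)\sigma^2}-m_1}.$$

Under (4.6) this is positive for all $y$ close to $y_0$. ∎

It follows that all three cases of Theorem 4.6 occur at every angle $\phi\le\pi/6$. Take $\mu_Y<0=\mu_X$ and shrink both volatilities in proportion, which leaves $\phi$ unchanged. At $x_0=\bar x$, the ratio of the left to the right side of (4.6) tends to $r/(r-\mu_Y)<1$. For small volatilities (4.6) therefore holds in a neighbourhood of $\bar x$, so $\ell>0$ and $\mu^*<0<r$.

### 4.4 The Size of the Gap

**Theorem 4.8.** *Assume (2.2).*

(i) *Let $\phi<\pi/6$ and $\mu^*<r$. With the other parameters fixed,*

$$\lim_{\mu_X\downarrow\mu^*}\frac{\log\ell}{\log(\mu_X-\mu^*)}=\frac{\theta_+}{3\theta_+-\pi}.$$

(ii) *Let $q<1$, and let $\mu_X$ lie strictly below the threshold $\mu^*$ belonging to $\rho=\rho_c$. Let $\rho\uparrow\rho_c$ with the other parameters fixed, so that $\varepsilon:=\phi-\pi/6\downarrow0$. Then*

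$$\log\ell=-\frac{\Gamma}{\sqrt\varepsilon}+O\Bigl(\log\frac1\varepsilon\Bigr),\qquad\Gamma=\frac{\pi^2}{9}\sqrt{\frac{8}{\sqrt3}}\approx2.357.$$

*Proof:* See appendix.

The constant $\Gamma$ does not depend on growth rates, volatilities, costs or discounting. The proof uses barriers in which the coefficient $A$ of (4.3) varies slowly with $s$. To leading order, its deviation $\alpha$ from the critical value obeys

$$\dot\alpha=\frac9\pi\Bigl(\frac{\sqrt3}{8}\varepsilon+\alpha^2\Bigr),$$

and $\Gamma/\sqrt\varepsilon$ is the time this equation needs to pass through its bottleneck. The same mechanism produces the essential singularity in Kosterlitz (1974).

## 5 A Numerical Example

ST take $r=0.1$, $\mu_X=\mu_Y=0.04$, $\sigma_X=\sigma_Y=0.25$ and $\rho=0.4$. Their costs give $\bar y=11.5$, $y_{\mathcal P}=6.3$, $\bar x=5.2$ and $y^*\approx17.45$. Then $q\approx2.21$ and $\phi\approx153^\circ$, so there is a gap.

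Proposition 4.7 bounds it without simulation. For $x_0\in[5.2,8.9]$ we have $y_0\le15.2$ and $\kappa\in[0.45,0.6]$. Therefore

$$0.05265\le\sigma^2\le0.055,\qquad-0.00482\le m_0\le0,\qquad m_1\le-0.051.$$

The left side of (4.6) is at most $15.2\cdot0.1099<1.671$, and the right side is at least $11.5\cdot0.1454>1.672$. Hence $\ell\ge3.7$.

Attrition thus never occurs below $y=15.2$, which is 62% of the way from $\bar y$ to $y^*$. In particular $b(8.9)=15.2$, whereas the exponential curve fitted by ST gives about $13.3$. That curve assigns a substantial part of the continuation region to attrition.

For an example that allows a kink, take $q=0.3$ and $\rho=0.95$. Then $\phi\approx25.7^\circ$, $k_-\approx0.153$ and $k_+\approx0.242$. The exponent in Theorem 4.8(i) is about $1.89$.

## 6 Comparison with the Deterministic Model

In ST's deterministic benchmark, with $\mu_Y>0$ and $\mu_Y\ge\mu_X$, attrition starts as soon as $Y$ reaches $\bar y$ outside the preemption region. Every path that approaches the preemption line above $\bar y$ passes through attrition first.

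With a gap this fails. The open continuation region is connected, and its boundary contains the segment $\{(x,p(x)):\bar x<x<\bar x+\ell\}$. From any point of that region, the nondegenerate diffusion exits through the segment with positive probability. The game then ends in preemption at a state where the leader's payoff has negative drift, although both switching rates have been zero throughout.

The volatilities enter $\phi$ only through their ratio. If $\phi>30^\circ$, the gap is therefore present however small the noise is.

## 7 Concluding Remarks

Attrition begins at the zero-drift point of the preemption line exactly when $\phi\le30^\circ$ and $\mu_X\le\mu^*$. In all other cases the point where the three regions first meet is itself an unknown of the stopping problem, and numerical schemes should treat it as one.

Our results concern that first meeting point. We have not shown that $b$ never returns to the preemption line further on. Theorem 4.8 also leaves open the size of the gap near the parameters where $\phi=30^\circ$ and $\mu_X=\mu^*$ hold together.

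## A Appendix

### A.1 Proofs for Sections 4.1–4.3

**Proof of Lemma 4.1.** (i) The bounds follow from (2.1). Raising $x$ or $\mu_X$ delays $\tau_{\mathcal P}$ on every path and does not affect $Y$.

(ii) By nondegeneracy, $\tau_{\mathcal P}$ is a.s. the exit time from $\mathcal O$. Exhaust $\mathcal O$ by smooth bounded domains $\mathcal O_n$ that stay away from the axes and agree with $\mathcal O$ in $[1/n,n]^2$. The value $u_n$ of the problem stopped on leaving $\mathcal O_n$ is the $W^{2,4}$ solution of

$$\max(\mathcal Lu_n+\bar y-y,\,-u_n)=0$$

with zero boundary values (Bensoussan and Lions, 1982, Chapter 3). By dominated convergence $u_n\uparrow u$.

Since $|\mathcal Lu_n|\le|y-\bar y|$, the local $W^{2,4}$ estimates (Gilbarg and Trudinger, 2001, Theorems 9.11 and 9.13) are uniform in $n$. In the limit $\mathcal Lu\le y-\bar y$, with equality on $\{u>0\}$. On $\{u=0\}$ we have $\mathcal Lu=0$ a.e.

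(iii) Let $w\ge0$ be bounded, have the regularity in (ii), and satisfy $\mathcal Lw\le y-\bar y$. Itô's formula for Sobolev functions (Krylov, 1980, Section 2.10) gives $w\ge u$. If $w$ has all the properties in (ii), stopping at its first zero gives $w=u$. This uniqueness and the local estimates yield continuity in the parameters.

In logarithmic coordinates $\mathcal L$ has constant coefficients, and the preemption line is a graph with bounded derivatives. Also $\mathcal Lu$ is bounded, because $u=0$ for $y\ge y^*$. The local estimates are thus uniform in space, and $0\le x\partial_xu_\mu\le C$ on $\mathcal O$. So $u_\mu+C(\mu'-\mu)/r$ is a function $w$ as above for $\mathcal L_{\mu'}$.

(iv) For every $t>0$,

$$u\le\frac{\bar y}{r}E\bigl[1-e^{-r\tau_{\mathcal P}}\bigr]\le\frac{\bar y}{r}\bigl(rt+P[Y_t\le y_{\mathcal P}+X_t]\bigr).$$

Let $\mu_X\to-\infty$, so that $X_t\to0$, and then let $t\downarrow0$. The right side tends to zero uniformly for initial states with $x$ bounded and $y\ge(\bar y+y_{\mathcal P})/2$. ∎

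**Proof of Lemma 4.2.** (i) By the definition of $\ell$, the function $v$ has a zero in $H_R$ if $R>0$ and $R\ge C\ell$. Put $v_R=R^{-3}v(R\,\cdot)$. The rescaled operator $\mathcal M^R$ differs from $\Delta$ by coefficients of size $O(R)$, and $|\mathcal M^Rv_R|\le4$ in $H_4$.

Let $h\ge0$ solve $\mathcal M^Rh=0$ in $H_4$ with the boundary values of $v_R$. Comparison with $4z_2(8-z_2)$ gives $|v_R-h|\le32z_2$. At the zero of $v_R$ in $H_1$ we therefore have $h/z_2\le32$.

For nonnegative solutions vanishing on the flat boundary, the boundary Harnack inequality (Ancona, 1978) and Hopf's lemma give $\sup_{H_1}h/z_2\le C\inf_{H_1}h/z_2$. Hence $v_R\le C$ on $H_1$.

(ii) On the disc, $f\ge\eta R$. The function $w=\eta R|\cdot-z|^2/5$ satisfies $\mathcal Mw\le\eta R$ for small $R$ and dominates $v$ on the circle. By (C1), $v(z)=0$. At the corresponding state $b(x)\le y<p(x)$, so $\ell\le x-\bar x\le CR$. ∎

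**Proof of Proposition 4.4.** If $\ell=0$, then $v=O(R^3)$ by Lemma 4.2(i). Conversely, assume $v=O(R^3)$. Write

$$\mathcal D=\partial_s^2-6\partial_s+9+\partial_\vartheta^2,\qquad\text{so that}\qquad\Delta(R^3\omega)=R\,\mathcal D\omega.$$

By the local estimates, $\omega$ is bounded in $W^{2,4}$, hence in $C^{1,1/2}$, on the boxes $B_s=[s,s+1]\times[0,\pi]$. By (4.2),

$$\mathcal D\omega=\sin(\vartheta-\phi)\mathbf 1_{\omega>0}+g\le\sin(\vartheta-\phi)+g,\qquad\|g\|_{L^4(B_s)}\le Ce^{-s}. \tag{A.1}$$

Weiss's energy, in these variables and with its sign reversed, is

$$\mathcal E(s)=\int_0^\pi\Bigl(\tfrac12\omega_s^2+\tfrac92\omega^2-\tfrac12\omega_\vartheta^2-\omega\sin(\vartheta-\phi)\Bigr)d\vartheta.$$

Since $\omega_s=0$ wherever $\omega=0$, integration by parts gives

$$\mathcal E'=\int_0^\pi(6\omega_s^2+g\omega_s)\,d\vartheta. \tag{A.2}$$

As $\mathcal E$ is bounded, $\omega_s$ is square integrable near $s=\infty$.

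The shifts $\omega(s+\cdot,\cdot)$ are precompact in $C^1_{\rm loc}$, and every limit as $s\to\infty$ is therefore independent of $s$. A limit inherits the monotonicity, the inequality in (A.1) with $g=0$, and equality where it is positive. So it is a profile. The set of limits is nonempty and connected, and Lemma 4.3 gives $\phi\le\pi/6$ and (i).

The positivity in (ii) follows from (i) and $P_\pm'(0)=A_\pm>0$. The vanishing follows from Lemma 4.2(ii) on the ray $\vartheta=\theta_\pm+\eta$, and from monotonicity beyond it. In particular $\ell=0$.

By (4.1), the ray with angle $\vartheta\in(\phi,\pi)$ has slope

$$\frac{q}{\rho+\sqrt{1-\rho^2}\,\cot(\vartheta-\phi)}$$

in the $(x,y)$ plane. This increases from $0$ to $1$, and it equals $k_\pm$ at $\theta_\pm$ because $\cot(\theta_\pm-\phi)=\tan\theta_\mp$. Thus (ii) implies (iii). ∎

**Proof of Lemma 4.5.** Choose $\theta'\in(\pi/\gamma,\theta)$ and put $\psi=\cos(\gamma(\vartheta-\theta'/2))+\eta$. For small $\eta>0$, the component $J'$ of $\{\psi>0\}$ containing $\theta'/2$ has its closure in $(0,\theta')$.

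We have $\Delta(R^\gamma\psi)=\eta\gamma^2R^{\gamma-2}$. So for small $R_2$, both $\mathcal M_{\mu'}(R^\gamma\psi)\ge0$ and $v_\mu>0$ hold in $S=\{0<\vartheta<\theta',\ R<2R_2\}$, for all $\mu'\in[\mu,r]$. In $S$ the function $d=(v_{\mu'}-v_\mu)/(\mu'-\mu)\ge0$ satisfies

$$\mathcal M_{\mu'}d=-2x\partial_xv_\mu\le0.$$

The right side is not identically zero, since $v_\mu$ vanishes on $\vartheta=0$ and is positive in $S$.

Now $d$ dominates the solution of this equation with zero boundary values. That solution is positive in $S$ by the strong maximum principle and depends continuously on $\mu'\in[\mu,r]$. Hence $d\ge c$ on the arc $\{R=R_2,\ \vartheta\in J'\}$, uniformly in $\mu'$. The maximum principle gives $d\ge cR^\gamma\psi$ on $\{R<R_2,\ \vartheta\in J'\}$. Take for $J$ any open interval with closure in $J'$. ∎

### A.2 Proof of Theorem 4.8(i)

Write $\delta=\mu_X-\mu^*$ and $v^*=v_{\mu^*}$.

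*Upper bound.* Fix $\gamma\in(2,\pi/\theta_+)$ and $\theta'\in(\theta_+,\pi/\gamma)$. Let $\psi$ be smooth and positive on $[0,\pi]$, and equal to $\cos(\gamma(\vartheta-\theta'/2))-\eta$ on $[0,\theta']$ for a small $\eta>0$. Let $h_\varrho(z)$ be the value of $R^\gamma\psi$ at $z+\varrho e^{i\phi}$, and let $S_\varrho$ be the set where this shifted point has angle at most $\theta'$.

In the upper half-plane, $|z+\varrho e^{i\phi}|$ is comparable to $R+\varrho$. We can therefore fix a small $R_3$ such that, in $H_{R_3}$ and for $\varrho\le R_3$,

$$\mathcal Mh_\varrho\le-c(R+\varrho)^{\gamma-2}\ \text{ on }S_\varrho,\qquad|\mathcal Mh_\varrho|\le C(R+\varrho)^{\gamma-2}\ \text{ everywhere}.$$

By Proposition 4.4 we may also assume that $v^*=0$ for $\vartheta\ge\theta'$. Put $w=v^*+\Lambda\delta h_\varrho$.

Since $|\nabla v^*|\le CR^2$, we have $\mathcal Mv^*\le f+C\delta R^2$. Fix $\Lambda$ large, independently of $\delta$ and $\varrho$. Then $\mathcal Mw\le f$ on $S_\varrho$, and $w\ge v$ on $\partial H_{R_3}$ by Lemma 4.1(iii).

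Outside $S_\varrho$ we have $\vartheta>\theta'$ and $R\ge c\varrho$. There $v^*=0$, $f\ge cR$ and $\mathcal Mw\le C\delta R^{\gamma-2}$. So $\mathcal Mw\le f$ there as well if $\varrho^{3-\gamma}=N\delta$ with a large constant $N$.

By (C1), $v\le w$. As $\theta'<\pi/2$, this gives $v\le C\varrho^3/N$ on a disc of radius $c\varrho$ about $i\varrho$. For large $N$, Lemma 4.2(ii) yields $\ell\le C\delta^{1/(3-\gamma)}$.

*Lower bound.* Fix $\gamma\in(\pi/\theta_+,3)$. We know that $\ell>0$ and that $\ell\to0$ as $\delta\to0$. Lemmas 4.5 and 4.2(i), applied at $R=C\ell$, give $c\delta\ell^\gamma\le C\ell^3$. Thus $\ell\ge c\delta^{1/(3-\gamma)}$.

Letting $\gamma\to\pi/\theta_+$ in both bounds proves the claim. ∎

### A.3 Proof of Theorem 4.8(ii)

Let $A_*=\sqrt3/8$. At $\phi=\pi/6$ write $V_*=V_{A_*}\ge0$, so that the only profile is $P_*=V_*\mathbf 1_{[0,\pi/3]}$. For small $\varepsilon\ge0$ and small $|\alpha|$ put

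$$A=\frac{\sqrt3}{4}\sin\phi+\alpha,\qquad\nu=\sqrt{A_*\varepsilon+\alpha^2},\qquad\cot\theta=\frac{\sin\phi}{4A}.$$

Then $\theta=\pi/3+2\alpha+O(\nu^2)$. Completing the square in (4.3) gives

$$V_A(\vartheta)=A\sin\vartheta\,\frac{\sin^2(\vartheta-\theta)}{\sin^2\theta}-\frac{\sin^3\vartheta}{3}\Bigl(\sin\varepsilon+\frac{\alpha^2}{A}\Bigr). \tag{A.3}$$

Now let $\alpha$, and with it $A$, $\nu$ and $\theta$, depend on $s$ through

$$\dot\alpha=\frac9\pi\nu^2(1\pm K\nu). \tag{A.4}$$

The barriers are $W_\pm=R^3\Omega_\pm$, where

$$\Omega_\pm=V_A-\tfrac13\dot\alpha\,\vartheta\cos3\vartheta\mp K\nu^3\sin^2\vartheta.$$

Fix a small $a>0$, and suppose $\alpha(s_0)=-a$ and $\alpha(s_1)=a$. For either sign, as $\varepsilon\downarrow0$,

$$s_1-s_0=\frac\pi9\int_{-a}^a\frac{d\alpha}{\nu^2}+O\Bigl(\int_{-a}^a\frac{d\alpha}{\nu}\Bigr)=\frac{\Gamma}{\sqrt\varepsilon}+O\Bigl(\log\frac1\varepsilon\Bigr). \tag{A.5}$$

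We need three lemmas. The first verifies the barriers, and the other two provide their initial conditions.

**Lemma A.1.** *There are $K,\nu_0,c>0$, uniform for $\rho$ near $\rho_c$, with the following property. Suppose $\alpha$ solves (A.4) on $[s_0,s_1]$, with $\nu\le\nu_0$ there and $e^{-s_0}\le\nu(s_0)^3$. Then on that interval, for the respective sign,*

$$\mathcal MW_+\le f-R\nu^3,\qquad\Omega_+\ge c\,(\vartheta-\theta)^2\sin\vartheta,$$

$$\mathcal MW_-\ge f,\qquad\Omega_-(s,\theta(s))<0.$$

*Proof.* We take $\nu_0\le1/(2K)$, so that the constants below do not depend on $K$. By (A.4), the second and third derivatives of $\alpha$ and the first two derivatives of $K\nu^3$ are $O(\nu^3)$. Also $\frac{d}{ds}\log\nu=O(\nu)$, so $e^{-s}\le\nu^3$ on the whole interval if $\nu_0$ is small.

Since $(\partial_\vartheta^2+9)(\vartheta\cos3\vartheta)=-6\sin3\vartheta$, the terms in $\dot\alpha\sin3\vartheta$ cancel in $\mathcal D\Omega_\pm$. With (4.2) we obtain

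$$R^{-1}\mathcal MW_\pm=\sin(\vartheta-\phi)\mp K\nu^3(2+5\sin^2\vartheta)+O(\nu^3).$$

This proves both differential inequalities for large $K$.

Let $\Psi_\pm$ be $\Omega_\pm$ minus the first term on the right of (A.3). Using $\sin^3(\pi/3)=3A_*$, we find at $\vartheta=\theta$ that

$$\Omega_\pm=\Psi_\pm=-\nu^2+\nu^2(1\pm K\nu)\mp\tfrac34K\nu^3+O(\nu^3)=\pm\tfrac14K\nu^3+O(\nu^3).$$

This gives the sign of $\Omega_-$. Since $|\partial_\vartheta\Psi_+|\le C\nu^2$, it also gives $\Psi_+\ge0$ for $|\vartheta-\theta|\le cK\nu$.

For all $\vartheta$ we have $\Psi_+\ge-C\nu^2\sin\vartheta$, because $-\vartheta\cos3\vartheta>0$ near $\pi$. The first term of (A.3) is at least $c(\vartheta-\theta)^2\sin\vartheta$. For $|\vartheta-\theta|\ge cK\nu$ and large $K$, half of it absorbs the negative part of $\Psi_+$. ∎

**Lemma A.2.** *For each $\delta>0$ there is $T$ such that $\|\omega(s,\cdot)-P_*\|_{C^1}\le\delta$ whenever $0<\varepsilon\le1/T$ and $T\le s\le\log(1/\ell)-T$.*

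*Proof.* Otherwise take counterexamples $(\varepsilon_j,s_j)$ with $T=j$. By Lemma 4.2(i), their shifts by $s_j$ converge in $C^1_{\rm loc}$ along a subsequence. The limit is a bounded solution of (A.1) on $\mathbb R\times[0,\pi]$, with $g=0$ and $\phi=\pi/6$, and it inherits the monotonicity.

By (A.2) its energy is bounded and nondecreasing. As in the proof of Proposition 4.4, the solution tends to a profile as $s\to\pm\infty$, and both limits must be $P_*$. So the energy is constant and the solution equals $P_*$, a contradiction. ∎

**Lemma A.3.** *Let $\varepsilon=0$ and $\mu_X<\mu^*$. There are arbitrarily small $a>0$, and $s_0$ with $e^{-s_0}\le a^3$, such that $\omega(s_0,\cdot)\le\Omega_+(s_0,\cdot)$ when $\alpha(s_0)=-a$.*

*Proof.* Put $h=\omega-P_*$ and

$$\xi(s)=\int_0^{\pi/3}h\sin3\vartheta\,d\vartheta,\qquad n(s)=\|h\|_{L^2(B_s)}.$$

The functions $n$, $\xi$ and $\dot\xi$ tend to zero as $s\to\infty$.

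*Step 1: $\xi$ is negative and decays slowly.* For $\vartheta<\pi/3$ we have $\mathcal Dh\le g$. Moreover,

$$\int_0^{\pi/3}(h_{\vartheta\vartheta}+9h)\sin3\vartheta\,d\vartheta=3h(s,\pi/3)\ge0.$$

Hence $\ddot\xi-6\dot\xi\le\int|g|\,d\vartheta$. Integrating from $s$ to $\infty$ gives $6\xi-\dot\xi\le Ce^{-s}$. Multiplying by $e^{-6s}$ and integrating again gives $\xi\le Ce^{-s}$.

This bound also holds at any $\mu'\in(\mu_X,\mu^*)$. Comparing with such a $\mu'$ through Lemma 4.5, with $\gamma=3+\frac1{20}$, we get for large $s$

$$\xi(s)\le-ce^{-s/20},\qquad\text{and thus}\qquad n(s)\ge ce^{-s/20}. \tag{A.6}$$

*Step 2: the shape of $h$.* Let $s_j$ maximize $n(s)e^{\min(s,j)/10}$ over a fixed half-line on which (A.6) holds, and put $n_j=n(s_j)$. By (A.6), $s_j\to\infty$. On that half-line, $n(s)\le n_je^{(s_j-s)^+/10}$.

The indicators of $\{\omega>0\}$ and $\{P_*>0\}$ differ only where $\sin(\vartheta-\phi)\ge0$. Therefore $h\,\mathcal Dh\ge-|gh|$, and $\mathcal Dh^+\ge-|g|$ weakly. (Figalli and Serra, 2019, use such a sign for the same purpose.) Note that $g(s_j+\cdot)/n_j\to0$ in $L^4_{\rm loc}$.

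By Caccioppoli's inequality, $h(s_j+\cdot)/n_j$ is locally bounded in $H^1$. Along a subsequence it converges in $L^2_{\rm loc}$ to some $h_\infty\in H^1_{\rm loc}$ with $\|h_\infty\|_{L^2(B_0)}=1$. By Proposition 4.4(ii), $h_\infty=0$ for $\vartheta>\pi/3$. So $h_\infty$ solves $\mathcal Dh_\infty=0$ in the strip $0<\vartheta<\pi/3$ with zero boundary values.

Its Fourier modes are $e^{(3\pm3m)s}\sin3m\vartheta$, $m\ge1$. The bound on $n$ leaves only the mode that is constant in $s$, and (A.6) fixes its sign:

$$h_\infty=-c_1\sin3\vartheta\,\mathbf 1_{[0,\pi/3]},\qquad c_1>0.$$

For $\vartheta\le\pi/3-\frac15$ the convergence holds in $C^1$, since $\mathcal Dh=g$ on a slightly wider strip. Furthermore $h^+(s_j+\cdot)/n_j\to0$ in $L^2_{\rm loc}$. The local bound for subsolutions (Gilbarg and Trudinger, 2001, Theorem 8.17) then gives $h^+=o(n_j)$ uniformly on the box

$$Q_j=\bigl\{|s-s_j|\le1,\ |\vartheta-\pi/3|\le\tfrac15\bigr\}.$$

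*Step 3: comparison.* Take $\alpha(s_j)=-n_j^2$. By (A.6), Lemma A.1 applies on $[s_j-1,s_j+1]$ for large $j$. On this interval $|\Omega_+-V_*|\le Cn_j^2\vartheta$. Step 2 gives $\omega\le\Omega_+$ for $\vartheta\le\pi/3-\frac15$, with a margin $cn_j$ at the endpoint. For $\vartheta\ge\pi/3+\frac15$ we have $\omega=0\le\Omega_+$.

On $Q_j$ use the barrier $\Omega_++\eta n_j\Phi$, where $\eta>0$ is small and

$$\Phi=(s-s_j)^2-12(\vartheta-\theta(s))^2.$$

We have $\mathcal D\Phi\le-1+o(1)$, so $\mathcal M(R^3\Phi)\le0$. By Lemma A.1 the barrier is nonnegative for large $j$. It dominates $\omega$ on the two sides $|\vartheta-\pi/3|=\frac15$ by the preceding paragraph. It also does so on the two ends, where $\Phi\ge\frac12$ and $\omega\le V_*+o(n_j)$.

By (C1) it dominates $\omega$ on $Q_j$. Since $\Phi\le0$ at $s=s_j$, the claim holds with $s_0=s_j$ and $a=n_j^2$. ∎

*Lower bound for $\ell$.* Fix a small $a$ and take $T$ from Lemma A.2 with $\delta=a^2/4$, enlarged so that $e^{-T}\le a^3$. Solve (A.4) with the minus sign, from $\alpha(s_0)=-a$ at $s_0=T$ to $\alpha(s_1)=a$. Suppose that $\varepsilon$ is small and $\ell\le e^{-s_1-T}$. Then Lemma A.2 applies on all of $[s_0,s_1]$.

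Consider $s=s_0$ and $0\le\vartheta\le\theta(s_0)$. For $\varepsilon=0$ we have $\theta(s_0)=\pi/3-2a+O(a^2)$. Since $\sin3\vartheta/\vartheta$ decreases on this range,

$$V_*-\Omega_-\ge\frac a3\sin3\vartheta-\Bigl(\frac3\pi a^2+Ka^3\Bigr)\vartheta\ge\Bigl(\frac3\pi a^2-O(a^3)\Bigr)\vartheta.$$

For small $\varepsilon$ the left side is still at least $a^2\vartheta/2$. Hence $\omega\ge\Omega_-$ on this arc.

Apply (C2) to $W_--Ce^{-3s_1}$ on $\{s_0<s<s_1,\ 0<\vartheta<\theta(s)\}$. This is a subsolution because $\mathcal M1=-2r<0$. It lies below $v$ on the outer arc and is nonpositive on the rest of the boundary, with $C$ independent of $a$. We obtain

$$\omega\ge\Omega_--Ce^{-3(s_1-s)}.$$

For small $\varepsilon$ we have $\dot\alpha\le6a^2$, so $\alpha\ge a/2$ at $s=s_1-1/(12a)$. There

$$\omega(s,\pi/6)\ge P_*(\pi/6)+\frac a6-C\varepsilon-Ce^{-1/(4a)}.$$

For small $a$ and $\varepsilon$ this contradicts Lemma A.2. Thus $\ell>e^{-s_1-T}$, and (A.5) gives the lower bound.

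*Upper bound for $\ell$.* Fix a small $a$ and $s_0$ from Lemma A.3. For $\varepsilon>0$, solve (A.4) with the plus sign from $\alpha(s_0)=-a$ to $\alpha(s_1)=a$, and put $\varrho=e^{1-s_1}$.

Let $\zeta$ and $\chi$ be translates of a fixed smooth cutoff function of $s$ with values in $[0,1]$. The first falls from $1$ to $0$ on $[s_1-1,s_1]$, and the second on $[s_0,s_0+1]$. On $H_{e^{-s_0}}$ define

$$w=\zeta W_++\eta\chi+\Lambda\varrho\,G,\qquad G=\varrho^2-\bigl((\varrho-z_2)^+\bigr)^2.$$

All three terms are nonnegative. We have $\mathcal MG\le0$ everywhere and $\mathcal MG\le-1$ for $z_2<\varrho$.

For $R\ge\varrho$, the margin $R\nu^3$ in Lemma A.1 absorbs $\eta\mathcal M\chi$ for some $\eta>0$ independent of $\varepsilon$. For $R<\varrho$ we have $\mathcal Mw\le(C-\Lambda)\varrho\le f$ if $\Lambda$ is a large constant. Thus $\mathcal Mw\le f$ throughout. By Lemmas A.3 and 4.1(iii), $v\le w$ on the outer arc for small $\varepsilon$. So (C1) gives $v\le w$.

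By (A.3) with $\alpha=0$, the value $V_A(\pi/3)$, which does not depend on $A$, is negative. On the ray $\vartheta=\pi/3$, for $R\le e^{-s_0-1}$, we therefore have

$$v\le Ca^2R^3+\Lambda\varrho^3,$$

with $C$ independent of $a$. By monotonicity in the direction $e^{i\phi}$, the same bound with a larger $C$ holds on the disc of radius $R/10$ about $iR$, provided $3R\le e^{-s_0-1}$.

If $a$ was chosen small enough and $R$ is a large constant multiple of $\varrho$, Lemma 4.2(ii) applies. It yields $\ell\le Ce^{-s_1}$, and (A.5) completes the proof. ∎
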